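\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\TT}{\mathbb T}
\newcommand{\rr}{\mathbb R}
\newcommand{\veps}{\varepsilon}
\newcommand{\Xb}{\overline X}

\title{Deterministic Approximation of Imitation Dynamics\\ with Memory via a Ruin Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the approximation theorem of Aydogmus and Kang for a population of $N$ agents who choose among $d$ strategies and remember past population states. Suppose that the mean-field equation has a Lipschitz right-hand side and that the initial history is sampled from a fixed continuous function. The theorem says that, for large $N$, the population deviates by $\veps$ from the solution of this delay differential equation before time $T$ with probability at most $2d\exp(-\veps^2cN)$. We treat the distances from the population to the walls of a widening tube as capitals with positive expected gain, and bound the probability of ruin directly from $e^y\le 1+y+y^2$, $|y|\le1$. The proof needs no martingale decomposition, no Gr\"onwall lemma and no quoted concentration inequality. It also gives a larger constant $c$, and a bound valid for all times in a tube of exponentially growing width.
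\end{abstract}

\section{Introduction}

Evolutionary game theory usually describes a large population by differential equations for the shares of its strategies, the replicator equations being the best known case (see, {\it e.g.,} \citealp{hofsigm,sandholm}). Actual populations are finite and their members act at random, so one has to ask how closely these equations are followed. For agents who react only to the present state, \citet{benaim} showed that a given deviation within a bounded time interval is exponentially unlikely in the population size. \citet{ak} allowed the agents to react to earlier states as well. The limit is then a delay differential equation, and their main result, Theorem~1 of their paper, is the corresponding exponential bound.

Bounds of this kind are commonly proved in one of two ways. The first goes back to \citet{kurtz}. One splits the process into accumulated drift and a martingale, bounds the martingale by a maximal inequality, and transfers that bound to the process by Gr\"onwall's lemma. This is the route of \citet{benaim}, \citet{norris} and \citet{ak}. The simplest version we know is due to \citet{warnke}, who treats drifts depending on the present state by the maximal Azuma--Hoeffding inequality and a discrete Gr\"onwall inequality. The second way grew out of the work of \citet{wormald} and \citet{bohman} and is explained by \citet{bennett}. One surrounds the deterministic trajectory by a widening tube and freezes the process when it leaves. Taylor expansions show that the signed excesses over the walls are supermartingales. One then bounds their increments and applies the inequality of Azuma--Hoeffding or of Freedman.

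In this note we keep the tube and let its walls recede faster, by a constant $b$, than the Lipschitz condition requires. The distance to each wall then behaves like the capital of an insurer who starts with $aN$ and expects to gain at least $b$ per step. A one-line computation bounds the probability that such an insurer is ever ruined by $e^{-abN}$. Taking $a$ and $b$ proportional to $\veps$ proves the theorem. Memory causes no extra work, because before the first exit the whole past lies inside the tube.

The ingredients are classical, and what we add is their arrangement. The tube and the freezing come from the second method above, and bounding the past by the present value of an increasing barrier is Razumikhin's device for delay equations (see \citealp[Chapter~5]{hale}). The ruin estimate is the argument of de~Moivre and Lundberg in its martingale form (see \citealp{grandell}). The same mechanism underlies the Azuma--Hoeffding inequality, the drift bounds of \citet{hajek}, and the line-crossing inequalities of \citet{blackwell} and \citet{howard}. In related work, \citet{liu} obtain tubes for memoryless systems from exponential functions of the deviation, and \citet{gupta} approximate birth--death processes with delayed reactions. None of these results is used in our proofs.

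Section~\ref{model} sets up the model, Section~\ref{results} states the results, and Section~\ref{example} illustrates them on a delayed replicator equation. Section~\ref{conc} compares the argument with the earlier ones. The proofs are in Section~\ref{proofs}.

\section{Notation and the Model}\label{model}

The model is that of \citet{ak}. Fix a number $d\ge2$ of strategies and a memory length $r\ge0$. Let $e_1,\dots,e_d$ be the unit vectors of $\rr^d$, let $\Delta_d$ be their convex hull, and let $\|\cdot\|$ be the maximum norm. A {\it history} is a continuous function or a step function $\psi:[-r,0]\to\Delta_d$, and $\|\psi\|_C=\sup_\theta\|\psi(\theta)\|$. The set of continuous histories is $C$. For a path $y$ on $[-r,\infty)$ and $t\ge0$ we write $y_t(\theta)=y(t+\theta)$, $-r\le\theta\le0$.

\subsection{Stochastic model}

Let $N$ be a population size for which $m=rN$ is an integer. Put $\delta=1/N$ and $\TT=\{0,\delta,2\delta,\dots\}$, and call the multiples of $\delta$ in $[-r,\infty)$ {\it grid times}. The vector of strategy shares at a grid time $\sigma$ is $X(\sigma)\in\Delta_d$. The initial values $X(k\delta)=\xi_k$, $-m\le k\le0$, are given, with $N\xi_0\in\mathbb Z^d$, and all probabilities are conditional on them. Let $\Xb$ be the step function equal to $X(\sigma)$ on $[\sigma,\sigma+\delta)$, and let $Y$ be the piecewise linear interpolation of $X$.

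The revision rule assigns to each history $\psi$ probabilities $p_{ij}(\psi)$, $i\ne j$, of total at most one, with $p_{ij}(\psi)=0$ if $\psi_j(0)=0$. Given the past $\mathcal F_\tau$ at time $\tau\in\TT$, one agent switches from $j$ to $i$ with probability $p_{ij}(\Xb_\tau)$, in which case $X(\tau+\delta)=X(\tau)+\delta(e_i-e_j)$. With the remaining probability nothing changes. Setting $F_i=\sum_{k\ne i}(p_{ik}-p_{ki})$, we have $\|F(\psi)\|\le1$ and
\begin{equation}\label{step}
\|X(\tau+\delta)-X(\tau)\|\le\delta,\qquad
E\bigl[X(\tau+\delta)-X(\tau)\,\big|\,\mathcal F_\tau\bigr]=\delta F(\Xb_\tau).
\end{equation}

\subsection{Mean-field equations}

As in \citet{ak}, we assume throughout that for some $K>0$ and all histories $\psi,\psi'$,
\begin{equation}\label{lip}
\|F(\psi)-F(\psi')\|\le K\|\psi-\psi'\|_C. \tag{Lip}
\end{equation}
They state this condition on $C$ and apply it to step functions too; Remark~\ref{variants} gives a version that needs it only on $C$. For $\phi\in C$, let $x:[-r,\infty)\to\Delta_d$ be the solution of
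\begin{equation}\label{dde}
\dot x(t)=F(x_t)\quad(t\ge0),\qquad x_0=\phi.
\end{equation}
Its existence is standard. Composing with the Lipschitz retraction $y\mapsto y^+/\sum_iy_i^+$ extends $F$ to functions with values in the hyperplane $\sum_iy_i=1$. Picard iteration then gives a unique global solution, which stays in $\Delta_d$ because $\dot x_i\ge0$ whenever $x_i\le0$.

All discretization errors will be absorbed by the single number
\[
\omega=2\delta+\sup\bigl\{\|\phi(\theta)-\phi(\theta')\|:\ |\theta-\theta'|\le2\delta\bigr\}.
\]
For fixed $\phi$, uniform continuity gives $\omega\to0$ as $N\to\infty$. Both $x$ and $Y$ are $1$-Lipschitz on $[0,\infty)$. In particular,
\begin{equation}\label{mod}
\|x(s)-x(s')\|\le\omega\qquad\text{for } s,s'\ge-r \text{ with } |s-s'|\le2\delta.
\end{equation}

\section{From Finite to Infinite Populations}\label{results}

\subsection{Approximation on a bounded time interval}

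The largest deviation up to time $T$ is
\[
D(T,\phi)=\max_{0\le t\le T}\|Y(t)-x(t)\|.
\]
The following is the theorem of Aydogmus and Kang, with ``large $N$'' made explicit.

\begin{theorem}\label{main}
Assume \eqref{lip}, and let $\phi\in C$ satisfy $\phi(k\delta)=\xi_k$ for $-m\le k\le0$. Let $\veps,T>0$, and let $N$ be so large that $\omega\le\veps e^{-KT}/3$. Then
\[
\Pr\bigl[D(T,\phi)\ge\veps\bigr]\le2d\exp(-\veps^2cN),
\qquad\text{where}\quad
c=\frac{K}{9e^{KT}(e^{KT}-1)}.
\]
\end{theorem}

The constant depends only on $K$ and $T$, and $c\ge\max\{1,KT\}\,e^{-2KT}/(9T)$. It therefore exceeds the constant $e^{-2KT}/\bigl(8T(\sqrt2+\|F\|_2)^{1/2}\bigr)$ of the original proof, since $8\cdot2^{1/4}>9$.

The condition on $N$ holds eventually for each fixed $\phi$, and uniformly over any equicontinuous family of initial functions. The original statement also has an Assumption~A, namely $\|\xi_{k+1}-\xi_k\|\le2\delta$, which we do not need. If it holds and $\phi$ interpolates the $\xi_k$ linearly, then $\omega\le6\delta$, so $N\ge18e^{KT}/\veps$ suffices. Section~\ref{example} shows that no threshold for $N$ can serve all $\phi\in C$ at once, even under Assumption~A.

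\subsection{Approximation for all times}

We obtain Theorem~\ref{main} by choosing the two parameters in the next result, which involves no time horizon and no lower bound on $N$.

\begin{theorem}\label{tube}
Assume \eqref{lip}, and let $\phi\in C$ satisfy $\phi(k\delta)=\xi_k$ for $-m\le k\le0$. For $a>0$ and $0<b\le1$ put
\[
G(t)=(a+\omega)e^{Kt}+\frac bK\bigl(e^{Kt}-1\bigr).
\]
Then
\[
\Pr\bigl[\,\|Y(t)-x(t)\|\ge G(t)\text{ for some }t\ge0\,\bigr]\le2d\,e^{-abN}.
\]
\end{theorem}

Theorems~\ref{tube} and~\ref{main} are proved in Sections~\ref{ptube} and~\ref{pmain}, respectively.

\begin{remark}\label{variants}
Two variants of the model are covered by the same proof (see Section~\ref{pvariants}).
\begin{itemize}
\item[(i)] Both theorems hold if the agents evaluate $p_{ij}$ at $Y_\tau$ instead of $\Xb_\tau$. In that case \eqref{lip} is needed only on $C$.
\item[(ii)] Suppose that the conditional mean in \eqref{step} is only within $\delta\gamma$ of its stated value, as when a delay kernel is discretized. Then both theorems hold with $\omega+\gamma/K$ in place of $\omega$.
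\end{itemize}
\end{remark}

\section{A Delayed Replicator Equation as an Example}\label{example}

Take the Hawk--Dove game simulated by \citet{ak}. When the first strategy has share $z$, its payoff advantage is $h(z)=(1-3z)/2$. Proportional imitation with delay $r$ is the rule
\[
p_{12}(\psi)=\psi_1(0)\psi_2(0)\bigl[h(\psi_1(-r))\bigr]_+,\qquad
p_{21}(\psi)=\psi_1(0)\psi_2(0)\bigl[-h(\psi_1(-r))\bigr]_+,
\]
and \eqref{dde} becomes
\begin{equation}\label{rep}
\dot z(t)=z(t)\bigl(1-z(t)\bigr)h\bigl(z(t-r)\bigr).
\end{equation}
On $[0,1]$ we have $|h|\le1$ and $|h'|=3/2$, while $z(1-z)$ is $1$-Lipschitz and at most $1/4$. So \eqref{lip} holds with $K=11/8$, and Theorem~\ref{main} applies with the same $c$ for every delay.

This game also shows why the threshold for $N$ must involve $\phi$. Let $r=1$, let $N$ be a multiple of $3$, and let every $\xi_k$ be $(1/3,2/3)$. Assumption~A holds, and the population never moves because $h(1/3)=0$. The initial function with
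\[
\phi_1(\theta)=\tfrac13+\tfrac23\sin^2(\pi N\theta)
\]
agrees with these data at all grid times. By \eqref{rep}, however, $\log\bigl(z/(1-z)\bigr)$ falls by $1/2$ during $[0,1]$. Thus $z(1)=1/(1+2\sqrt e)$, and $D(1,\phi)>1/10$ with probability one for every such $N$. The Gr\"onwall step of the original proof leaves out this mismatch between $\phi$ and $Y$ on $[-r,0]$. The mismatch tends to zero for fixed $\phi$, and here it is accounted for by $\omega$.

\section{Conclusion and Discussion}\label{conc}

We have reduced the approximation theorem to one estimate for a single revision: inside the tube, the expected distance to each wall grows by at least $b/N$. The Lipschitz condition is used once, in this estimate, and the rest is the inequality $e^y\le1+y+y^2$ and a stopping argument.

Compared with the proofs of \citet{ak} and \citet{warnke}, the noise is never separated from the process. Hence there is no integral or summed representation, no maximal inequality for the noise, and no Gr\"onwall inequality to carry the bound back. Compared with the tube method as presented by \citet{bennett}, there is no Taylor expansion and no appeal to Azuma--Hoeffding or Freedman. We do still use an exponential supermartingale, as the proofs of those inequalities do. But the surplus $b$ pays for the second-order term at each step, so no variance term accumulates and no exponent has to be optimized against the horizon. This is also why Theorem~\ref{tube} holds for all times.

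Like the earlier arguments, ours ignores any stability that \eqref{dde} may have. The tube widens exponentially, and Theorem~\ref{tube} says nothing once $G(t)>1$. Estimates over longer periods, such as those for absorption times, need information about the attractors and are not treated here.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{tube}}\label{ptube}

The function $g=G-\omega$ is increasing, with $g(0)=a$ and $g'=K(g+\omega)+b$. For each of the $2d$ vectors $u=\pm e_i$ define the {\it capital}
\[
W_u(\tau)=N\bigl(g(\tau)-\langle u,X(\tau)-x(\tau)\rangle\bigr),\qquad\tau\in\TT,
\]
so that $W_u(0)=aN$. Let $\zeta\le\infty$ be the first time in $\TT$ at which some capital is at most $0$. For given $u$ and $\tau$ we have $W_u(\tau+\delta)-W_u(\tau)=q-Z$, where
\[
q=N\int_\tau^{\tau+\delta}\bigl(g'(s)+\langle u,F(x_s)\rangle\bigr)\,ds,
\qquad
Z=N\langle u,X(\tau+\delta)-X(\tau)\rangle.
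\]
The premium $q$ is not random. By \eqref{step}, the claim $Z$ lies in $[-1,1]$ and has conditional mean $\mu=\langle u,F(\Xb_\tau)\rangle$.

Suppose that $\zeta>\tau$. Then $\|X(\sigma)-x(\sigma)\|\le g(\tau)$ at every grid time $\sigma\le\tau$, the difference being zero for $\sigma\le0$. Let $s\in[\tau,\tau+\delta]$. Each value $\Xb_\tau(\theta)$ equals $X(\sigma)$ for such a $\sigma$ within $2\delta$ of $s+\theta$, so \eqref{mod} gives
\begin{equation}\label{past}
\|\Xb_\tau-x_s\|_C\le g(\tau)+\omega.
\end{equation}
By \eqref{lip}, $\langle u,F(x_s)\rangle\ge\mu-K(g(\tau)+\omega)$, whereas $g'(s)\ge K(g(\tau)+\omega)+b$. Adding these yields $q\ge\mu+b$. Since $e^y\le1+y+y^2$ for $|y|\le1$, on the event $\{\zeta>\tau\}\in\mathcal F_\tau$ we get
\begin{equation}\label{onestep}
E\bigl[e^{bZ}\,\big|\,\mathcal F_\tau\bigr]\le1+b\mu+b^2\le1+bq\le e^{bq}.
\end{equation}

Now put $V(\tau)=\sum_u\exp\bigl(-bW_u(\min\{\tau,\zeta\})\bigr)$. In the step from $\tau$ to $\tau+\delta$, each term is multiplied by its factor $e^{b(Z-q)}$ if $\zeta>\tau$, and is unchanged otherwise. By \eqref{onestep}, $E[V(\tau)]$ is nonincreasing. Since $V(\tau)\ge1$ when $\zeta\le\tau$,
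\[
\Pr[\zeta\le\tau]\le E[V(\tau)]\le V(0)=2d\,e^{-abN}.
\]
Letting $\tau\to\infty$ gives the same bound for $\Pr[\zeta<\infty]$. Finally, $Y-x$ is $2$-Lipschitz on $[0,\infty)$. So if $\zeta=\infty$, then for all $\tau\in\TT$ and $t\in[\tau,\tau+\delta]$ we have $\|Y(t)-x(t)\|<g(\tau)+2\delta\le G(t)$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pmain}

Since $Y(0)=x(0)$, we always have $D(T,\phi)\le2T$, so we may assume $\veps\le2T$. Take
\[
a=\frac{\veps}{3e^{KT}},\qquad
b=\frac{\veps K}{3(e^{KT}-1)}\le\frac{\veps}{3T}<1.
\]
Then $ab=\veps^2c$, and $G(t)\le G(T)=2\veps/3+\omega e^{KT}\le\veps$ for $0\le t\le T$. Theorem~\ref{tube} gives the result. \qed

\subsection{Proof of Remark \ref{variants}}\label{pvariants}

(i) Each value $Y_\tau(\theta)$ is a convex combination of values $X(\sigma)$ at grid times $\sigma\le\tau$ within $2\delta$ of $s+\theta$. Hence \eqref{past} holds with $Y_\tau\in C$ in place of $\Xb_\tau$, and the rest is unchanged.

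(ii) Define $G$ and $g$ with $\omega+\gamma/K$ in place of $\omega$, so that $g'=K(g+\omega)+\gamma+b$. The extra $\gamma$ offsets the error of at most $\gamma$ in $\mu$. Thus $q\ge\mu+b$ still holds, and the rest is unchanged. \qed

\end{document}
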